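# A SHARP THRESHOLD FOR THE ADAPTIVE METROPOLIS ALGORITHM ON MIXTURES OF NORMALS

Claude

*Autonomous unpublished manuscript*

We study the Adaptive Metropolis (AM) algorithm of Haario et al. (2001), with fixed scale and regularization parameters, on mixtures of two spherical normal distributions in dimension $d\to\infty$. Schmidler and Woodard showed, for a restricted range of means and variances, that AM started in the wider of two equally weighted components takes exponential time to find the other. We determine how far this bound extends. If the wide component has the larger density at its own center, the hitting time is $\exp\{Jd+o(d)\}$, where $J$ is the Chernoff information per coordinate. If the narrow component has the larger density there, the hitting time is $O(d)$ in probability, although it remains exponential for every Metropolis chain with a fixed symmetric proposal. A sufficiently high narrow component then holds AM for exponential time, even if its weight is exponentially small. This gives unimodal targets on which random-walk Metropolis mixes in $O(d)$ steps from warm starts, while AM started from an exact sample stays at total variation distance $1-o(1)$ for exponentially long. We also prove the slow mixing of AM conjectured by Schmidler and Woodard, outside a bounded set of parameters.

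*Keywords and phrases:* adaptive Monte Carlo, hitting time, Chernoff information, metastability, slow mixing.

## 1. Introduction

The Adaptive Metropolis algorithm (Haario et al., 2001) proposes normal increments whose covariance is estimated from the path so far. Each of its kernels preserves the target, but the process does not, because the kernel depends on the current state. In fixed dimension this effect vanishes in the limit under suitable conditions (Roberts and Rosenthal, 2007; Saksman and Vihola, 2010). Those results do not describe the early behavior of the process in high dimension.

Schmidler and Woodard obtained an exponential lower bound for AM on an equal mixture of $N(-\mu\mathbf 1,\sigma_1^2I)$ and $N(\mu\mathbf 1,\sigma_2^2I)$. They assumed $\mu>2\sigma_1$ and $1<\sigma_1/\sigma_2<\sqrt e$, and conjectured that these restrictions can be dropped. Their proof couples the sampler to AM run on the wide component alone. That process is rotationally symmetric, so it rarely points toward the narrow component. The argument needs no information about its radius, and provides none.

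Related lower bounds concern tempering (Woodard et al., 2009), the equi-energy sampler (Ebbers and Löwe, 2020), and subgeometric rates of adaptive samplers (Brown and Rosenthal, 2024). Ge et al. (2018) give an oracle lower bound for perturbations of a particular mixture with unequal variances. None of these identifies the exponent for AM, or the parameters for which its hitting time is exponential.

Here we answer both questions, apart from one boundary case, by controlling the radius. Our main result (Theorem 5.1) locates a threshold at
$$2\mu^2=\sigma_2^2\log(\sigma_1/\sigma_2).$$
For larger $\mu$, the exponent of the hitting time equals the Chernoff information. For smaller $\mu$, the hitting time is at most of order $d$. In that case AM initially behaves as an optimizer, and moves to within $o(\sqrt d)$ of the center of the narrow component. Covariance adaptation is used deliberately for optimization in evolution strategies (Hansen and Ostermeier, 2001). Here the effect occurs in a sampler, even one started in equilibrium.

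This drift yields a lower bound of a different kind (Theorem 6.1). AM can be drawn into a region of exponentially small probability and remain there for exponential time. No Markov chain that preserves the target can do this from a warm start.

Sections 2 and 3 give definitions and the corresponding facts for Markov chains. Section 4 bounds the drift of AM. Section 5 treats equally weighted mixtures, Section 6 gives the unimodal example, and Section 7 states what remains open. Three lemmas are proved in the appendices.

## 2. The Adaptive Metropolis Algorithm

Throughout, $c$ and $C$ are positive constants that may depend on the fixed parameters but not on $d$. Inequalities are asserted for large $d$, and "whp" means with probability tending to one. Symmetric matrices are ordered as quadratic forms.

**2.1. The process.** Let the target density be proportional to $e^{-U}$ on $\mathbb R^d$. Fix $\ell,\rho,s_0>0$, and let the initial nonadaptive period have any length $n_0\in[1,d]$. Put
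$$m_k=\frac1{k+1}\sum_{j=0}^kX_j,\qquad Q_k=\sum_{j=0}^k(X_j-m_k)(X_j-m_k)^T,\qquad S_k=\frac{Q_k}k+\rho I .$$
The proposal covariance is $\Sigma_k=(s_0/d)I$ for $k<n_0$, and $\Sigma_k=(\ell^2/d)S_k$ for $k\ge n_0$.

At time $k$, draw $\zeta_k\sim N(0,I)$ and set
$$\xi_k=\Sigma_k^{1/2}\zeta_k,\qquad \Delta_k=U(X_k+\xi_k)-U(X_k).$$
Then $X_{k+1}=X_k+\chi_k\xi_k$, where $\chi_k$ indicates that an independent uniform variable is at most $e^{-\Delta_k}$. The change of variable $x\mapsto(x-x_0)/\sigma$ gives another AM process, with $\rho$ and $s_0$ divided by $\sigma^2$.

Since $Q_{k+1}-Q_k=\frac{k+1}{k+2}(X_{k+1}-m_k)(X_{k+1}-m_k)^T$, for $k\ge n_0$ we have
$$k\Sigma_k\le(k+1)\Sigma_{k+1},\qquad \operatorname{tr}\Sigma_k\le\ell^2\Big(\frac1{kd}\sum_{j\le k}|X_j|^2+\rho\Big).\tag{1}$$
We will also use the standardized distance from the running mean,
$$y_k=(X_k-m_k)^TS_k^{-1}(X_k-m_k).$$
A one-dimensional version of this quantity appears in Vihola (2011).

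Write $E_k$ for expectation given the past at time $k$. For the smooth targets below, define
$$h_k=E_k[e^{-\Delta_k};\Delta_k>0],\qquad V_k=E_k[\nabla U(X_k+\xi_k)e^{-\Delta_k};\Delta_k>0].$$
Gaussian integration by parts, applied to $\min(1,e^{-\Delta_k})$, gives
$$E_k[X_{k+1}-X_k]=-\Sigma_kV_k,\qquad V_k^T\Sigma_kV_k=|E_k[\chi_k\zeta_k]|^2\le1.\tag{2}$$

**2.2. The targets.** Fix $\mu\ge0$, $\sigma_1\ge\sigma_2>0$ and $\lambda\ge0$. Let $x_1=-\mu\mathbf 1$, $x_2=\mu\mathbf 1$ and $\nu_i=N(x_i,\sigma_i^2I)$, with $\nu_1\ne\nu_2$. We use the same symbol for a distribution and its density. The target is
$$\pi\propto\nu_1+e^{-\lambda d}\nu_2,\tag{3}$$
so that $\lambda=0$ gives equal weights. Define
$$g(x)=\frac1d\log\frac{e^{-\lambda d}\nu_2(x)}{\nu_1(x)},\qquad A=\{x:g(x)\ge0\}.$$
Thus $A$ is the region where the second component dominates. The function $g$ is concave, and its values at the two centers are
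$$\Gamma_1=\log\frac{\sigma_1}{\sigma_2}-\frac{2\mu^2}{\sigma_2^2}-\lambda,\qquad \Gamma_2=\log\frac{\sigma_1}{\sigma_2}+\frac{2\mu^2}{\sigma_1^2}-\lambda .$$
When $\lambda=0$, the theorem of Chernoff (1952) on sums of independent log likelihood ratios gives
$$\nu_1(A)=e^{-Jd+o(d)},\qquad \nu_2(A^c)=e^{-Jd+o(d)},\tag{4}$$
where
$$J=\max_{0\le\theta\le1}\left\{\frac{2\theta(1-\theta)\mu^2}{\theta\sigma_1^2+(1-\theta)\sigma_2^2}+\frac12\log\frac{\theta\sigma_1^2+(1-\theta)\sigma_2^2}{\sigma_1^{2\theta}\sigma_2^{2(1-\theta)}}\right\}>0 .$$

**2.3. Coupling with one component.** The following coupling is due to Schmidler and Woodard. Run AM for $\pi$ and AM for $\nu_i$ from a common history, with common random variables. Suppose the current state and the proposal both lie in $\{g\le-\eta\}$ if $i=1$, or both lie in $\{g\ge\eta\}$ if $i=2$. The two acceptance ratios then agree up to a factor $1+e^{-\eta d}$. Hence the processes separate at that step with probability at most $e^{-\eta d}$.

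## 3. Mixing Times

Let $\pi_n$ be the law of $X_n$, and let $H_B=\min\{n:X_n\in B\}$. Call $\pi_0$ *warm* if $\pi_0\le2\pi$, and define
$$\tau_\epsilon=\sup_{\pi_0\text{ warm}}\min\{n:\|\pi_{n'}-\pi\|_{\rm TV}<\epsilon\text{ for all }n'\ge n\}.$$
A lower bound on $\tau_\epsilon$ also applies to any larger class of initial laws. Both $\pi$ and $\nu_1$ are warm, and so is $\nu_2$ when $\lambda=0$.

The following known result is contained in Theorem 6.1 and Lemma A.1 of Schmidler and Woodard, whose hitting set contains $A$.

**THEOREM A** (Schmidler and Woodard). *Let $\lambda=0$, $\mu>2\sigma_1$ and $1<\sigma_1/\sigma_2<\sqrt e$. For AM started from $\nu_1$, $\Pr(H_A\le n)\le ne^{-cd}$ for $n\geq1$. Consequently $\tau_\epsilon$ grows exponentially for $\epsilon<1/6$.*

The constant $c$ supplied by their proof is below $1/8$, however far apart the components are. For comparison we record what happens without adaptation.

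**PROPOSITION 3.1.**

(a) *Let $\lambda=0$ and $\sigma_1>\sigma_2$. Every Metropolis chain with a fixed symmetric proposal, started from $\nu_1$, satisfies $\Pr(H_A\le n)\le(n+1)e^{-cd}$, with $c$ independent of the proposal.*

(b) *Let $\lambda>0$. For fixed $s,\epsilon>0$, the Metropolis chain with increments $N(0,(s/d)I)$ has $\tau_\epsilon=O(d)$.*

PROOF. In both cases the law of the chain is at most $2\pi$ at all times.

(a) Put $\delta=\frac13\log(\sigma_1/\sigma_2)$, and let $e_i$ be the entropy of $\nu_i$ divided by $d$, so that $e_1-e_2=3\delta$. Let $B_1\subset A^c$ and $B_2\subset A$ be the subsets on which $|d^{-1}\log\pi+e_i|\le\delta$. By (4) and chi-square concentration, $\nu_i(B_i^c)\le e^{-cd}$.

A move from $B_2$ to $B_1$ is accepted with probability at most $e^{-\delta d}$. By reversibility, the stationary flow from $B_1$ to $B_2$ has the same bound. The total flow out of $B_1$ is therefore exponentially small, and a union bound finishes the proof.

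(b) Let $P$ and $P_1$ be the Metropolis kernels for $\pi$ and $\nu_1$. Their acceptance probabilities for a move from $x$ to $y$ differ by at most
$$\frac{2|\pi-\nu_1|(x)+|\pi-\nu_1|(y)}{\pi(x)}.$$
Since $\|\pi-\nu_1\|_{\rm TV}\le e^{-\lambda d}$, telescoping gives $\|\pi_0P^n-\pi_0P_1^n\|_{\rm TV}\le Cne^{-\lambda d}$. Also, $\pi_0$ is within $Ce^{-\lambda d}$ of a probability measure bounded by $3\nu_1$. The kernel $P_1$ has spectral gap at least $c/d$ (Andrieu et al., 2024, Theorem 1). So the distance to $\pi$ falls below $\epsilon$ in $O(d)$ steps, and for a Markov chain it cannot increase afterwards. □

## 4. Bounds on the Drift

We use three lemmas, one for each range of times. They are proved in Appendices A, B and C.

**LEMMA 4.1.** *Suppose that $U(x)\le|x|^2/2$ everywhere, that $U(x)\ge|x|^2/2-1$ when $|x|^2\ge K_0d$, and that the latter region has target probability at most $e^{-cd}$. Then, from a warm start, whp*
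$$|X_k|^2\le3K_0d\quad(0\le k\le d^{1.1}),\qquad y_k\le Ck^{2/3}\quad(1\le k\le d^{1.1}).$$

Lemma 4.1 applies to $N(0,I)$ with $K_0=2$. It also applies to (3) whenever $\sigma_1>\sigma_2$. Indeed, after standardizing $\nu_1$ we may take $U=|x|^2/2-\log(1+e^{dg})$, and $A$ lies in a ball of radius $C\sqrt d$ about the origin.

**LEMMA 4.2.** *Let the target be $N(0,I)$. For each $K_0$ there are $K,C_0,c>0$, depending only on $K_0$, $\ell$ and $\rho$, with the following property. Consider any history up to a time $k_0\ge C_0d$ such that*
$$|X_{k_0}|^2\le K_0d,\qquad \frac1{k_0+1}\sum_{j\le k_0}|X_j|^2\le K_0d .$$
*With conditional probability at least $1-e^{-cd}$, all states and proposals in the next $e^{cd}$ steps have squared norm at most $Kd$.*

**LEMMA 4.3.** *Let the target be (3) with $\lambda=0$, and let $B$ be $A$ or $A^c$. Suppose that whp $X_k\notin B$ and $|X_k|^2\le Cd$ for all $k\le d^{43}$. Then $d^{-1}\log H_B\to J$ in probability.*

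The next result describes the drift toward the narrow component.

**THEOREM 4.1.** *Let the target be (3) with $\Gamma_1>0$, and let $\pi_0$ be warm. If $n/d\to\infty$ and $n\le d^{1.1}$, then*
$$\frac1{nd}\sum_{k<n}|X_k-x_2|^2\to0\quad\text{in probability.}$$

PROOF. Move the origin to $x_2$. We first show that
$$\nabla^2U\le\sigma_2^{-2}I,\qquad|\nabla U(x)|\le C(|x|+\sqrt d),\qquad x\cdot\nabla U(x)\ge c|x|^2-1.\tag{5}$$
With $w=(1+e^{dg(x)})^{-1}$, we have
$$\nabla U(x)=w\,\frac{x-x_1}{\sigma_1^2}+(1-w)\frac{x}{\sigma_2^2}.$$
The Hessian is the corresponding average of the matrices $\sigma_i^{-2}I$, minus a covariance matrix. This proves the first two bounds. For the third, expand $g$ as
$$g(x)=\Gamma_1+\frac{\sigma_1^{-2}+\sigma_2^{-2}}{2d}|x-x_1|^2-\frac{x\cdot(x-x_1)}{\sigma_2^2d}.$$
Where $g\le\Gamma_1/2$, this gives $x\cdot(x-x_1)\ge c(d+|x-x_1|^2)\ge c'|x|^2$. Where $g>\Gamma_1/2$, we have $w\le e^{-\Gamma_1d/2}$ and $x\cdot(x-x_1)\ge-\mu^2d$. The third bound follows in both cases.

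Since $\Gamma_1>0$ implies $\sigma_1>\sigma_2$, Lemma 4.1 applies. Choose $K$ so that $T=\min\{k:|X_k|^2>Kd\}$ exceeds $d^{1.1}$ whp. For $|x|^2\le Kd$ and every $\xi$, (5) gives
$$c|x|^2-C\sqrt d\,(1+|\xi|^2)\le x\cdot\nabla U(x+\xi)\le C\sqrt d\,(\sqrt d+|\xi|).\tag{6}$$
Hence, for $k<T$,
$$\operatorname{tr}\Sigma_k\le C,\qquad|V_k|\le C\sqrt d,\qquad X_k\cdot V_k\ge ch_k|X_k|^2-C\sqrt d.\tag{7}$$
Fix a block of times $a\le k<2a$, with $a/d\to\infty$ and $2a\le d^{1.1}$. Sums in the next three steps are over this block.

*Step 1: the vectors $V_k$ nearly cancel.* Put
$$z_k=\frac{V_k}{k}\mathbf 1_{\{k<T\}},\qquad Z_j=\sum_{k\ge j}z_k,\qquad \Lambda_k=k\Sigma_k .$$
By the monotonicity in (1),
$$
\begin{aligned}
2\sum_{k\le l}z_l^T\Lambda_kz_k\ge\sum_{k,l}z_l^T\Lambda_{k\wedge l}z_k&=Z_a^T\Lambda_aZ_a+\sum_{j>a}Z_j^T(\Lambda_j-\Lambda_{j-1})Z_j\\
&\ge\frac{\ell^2\rho a}{d}|Z_a|^2 .
\end{aligned}
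$$
On $\{l<T\}$, (2) gives
$$\sum_{k\le l}\Lambda_kz_k=X_a-X_{l+1}+M_l,$$
where $M_l=\sum_{k\le l}\mathbf 1_{\{k<T\}}(X_{k+1}-X_k+\Sigma_kV_k)$ is a martingale with $E|M_l|^2\le Ca$. Also $|z_l|\le C\sqrt d/a$. It follows that
$$E\sum_{k\le l}z_l^T\Lambda_kz_k\le C\sqrt d\,(\sqrt d+\sqrt a),$$
and therefore
$$E|Z_a|^2\le Cd\sqrt{d/a}=o(d).\tag{8}$$

*Step 2: the weighted radius is small.* Write
$$\sum_kz_k\cdot X_k=Z_a\cdot m_a+\sum_kz_k\cdot(X_k-m_k)+\sum_kz_k\cdot(m_k-m_a).$$
The first term is $o_P(d)$ by (8). By (2), $V_k^TS_kV_k\le d/\ell^2$. Cauchy–Schwarz and Lemma 4.1 therefore bound the second term, whp, by
$$C\sqrt d\,\max_k\sqrt{y_k}\le Cd^{13/15}.$$
Since $Q_k\ge(a+1)(m_a-m_k)(m_a-m_k)^T$, we have $(m_k-m_a)^TS_k^{-1}(m_k-m_a)\le2$. So the third term is $O(\sqrt d)$. With (7), we conclude that
$$\frac1{ad}\sum_kh_k|X_k|^2\to0\quad\text{in probability.}\tag{9}$$

*Step 3: removing the weights.* Let $\iota_k=E_k\Delta_k^-$, where $\Delta^-=\max(-\Delta,0)$. Then
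$$E_k[U(X_{k+1})-U(X_k)]\le1-\iota_k .$$
On $\{a<T\}$ we have $U(X_a)-\inf U\le Cd$. Telescoping gives
$$E\sum_k\iota_k\mathbf 1_{\{k<T\}}\le a+Cd\le2a.\tag{10}$$

Fix $\eta,b>0$. We claim that
$$k<T,\quad|X_k|^2\ge\eta d,\quad\iota_k\le b\quad\Longrightarrow\quad h_k\ge c(\eta,b)>0.\tag{11}$$
Write $x=X_k$. By symmetry and Markov's inequality, with probability at least $1/4$ we have both $\nabla U(x)\cdot\xi_k\le0$ and $|\xi_k|^2\le2\operatorname{tr}\Sigma_k$. In that case $\Delta_k\le C$, by (5). Also, $\Delta_k<-8b$ has probability at most $1/8$. Hence
$$\mathcal E=\{\xi:\ |\xi|^2\le2\operatorname{tr}\Sigma_k,\ \ -8b\le U(x+\xi)-U(x)\le C\}$$
has proposal probability at least $1/8$.

Translate $\mathcal E$ by $u=tx/d$, where $t$ is a constant. By (6), this increases $U(x+\xi)$ by an amount in $[c\eta t/2,\,Ct]$. Choose $t$ with $c\eta t/2>8b$. Then $0<\Delta_k\le C(\eta,b)$ on $\mathcal E+u$. Cauchy–Schwarz, applied to the likelihood ratio of a normal shift, shows that $\mathcal E+u$ has probability at least
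$$8^{-2}\exp(-u^T\Sigma_k^{-1}u)\ge8^{-2}e^{-Ct^2}.$$
This proves (11).

By (9) and (11), the fraction of the block on which $|X_k|^2\ge\eta d$ and $\iota_k\le b$ tends to zero in probability. By (10), the expected fraction on which $k<T$ and $\iota_k>b$ is at most $2/b$. Since $b$ and $\eta$ are arbitrary, the block average of $|X_k|^2/d$ tends to zero in probability.

Finally, apply this with $a=\lfloor2^{-j}n\rfloor$ for $j=1,\dots,j_0$. Whp the times not covered contribute at most $2^{-j_0}K+o(1)$ to the average in the theorem. Let $j_0\to\infty$. □

## 5. Bounds for Equally Weighted Mixtures

**THEOREM 5.1.** *Let $\lambda=0$, and start AM from $\nu_1$.*

(a) *If $2\mu^2>\sigma_2^2\log(\sigma_1/\sigma_2)$, then $d^{-1}\log H_A\to J$ in probability.*

(b) *If $2\mu^2<\sigma_2^2\log(\sigma_1/\sigma_2)$, then $H_A/d$ is bounded in probability.*

PROOF. (a) Here $\Gamma_1<0$ and $\mu>0$. Let $W$ be AM for $\nu_1$, with $W_0=X_0$. By Lemmas 4.1 and 4.2, whp all its states and proposals up to time $d^{43}$ are within $C\sqrt d$ of $x_1$. Concavity of $g$ gives
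$$g(x)\le\Gamma_1+\frac{(x-x_1)\cdot(x_2-x_1)}{\sigma_2^2d}.$$
The part of this ball on which $g>\Gamma_1/2$ is therefore contained in a cone with apex $x_1$, whose half-angle is fixed and acute.

Each state and each proposal of $W$ has a law invariant under rotations about $x_1$. As in the argument of Schmidler and Woodard, it lies in the cone with probability at most $e^{-cd}$. So whp all of them lie in $\{g\le\Gamma_1/2\}$. By Section 2.3, whp $X=W$ up to time $d^{43}$. Now apply Lemma 4.3 with $B=A$.

(b) Here $\Gamma_2\ge\Gamma_1>0$, so $A$ contains a ball of radius $c\sqrt d$ about $x_2$. Theorem 4.1 gives $\Pr(H_A\le n)\to1$ for every sequence $n$ with $n/d\to\infty$. □

Part (a) includes equal variances, where $J=\mu^2/(2\sigma_1^2)$. Part (b) shows that the hitting time bound of Theorem A fails below the threshold, although by Proposition 3.1(a) it continues to hold without adaptation.

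The exponent is discontinuous at the threshold. For $\sigma_1=2$ and $\sigma_2=1$, it drops from about $0.19$ to zero as $\mu$ decreases through $0.589$.

To prove slow mixing below the threshold, we start in the narrow component. Let $K$ be the constant of Lemma 4.2 for $K_0=6$ and regularization $\rho/\sigma_2^2$, and put
$$K_*=2K+2 .$$
This number depends only on $\ell$ and $\rho/\sigma_2^2$. Suppose that $\lambda\le\log(\sigma_1/\sigma_2)$ and $\Gamma_2\ge K_*$. Using $|x-x_1|^2\ge2\mu^2d-|x-x_2|^2$, we find that
$$|x-x_2|^2\le K\sigma_2^2d\quad\Longrightarrow\quad g(x)\ge\Gamma_2/2-K\ge1.\tag{12}$$

**THEOREM 5.2.** *Let $\lambda=0$, and suppose that $\Gamma_1<0$ or $\Gamma_2\ge K_*$. For every $\epsilon\in(0,1/2)$, AM satisfies*
$$\tau_\epsilon\ge\exp\{Jd-o(d)\}.$$

PROOF. If $\Gamma_1<0$, start from $\nu_1$ and put $B=A$. Then $d^{-1}\log H_B\to J$ by Theorem 5.1.

If $\Gamma_2\ge K_*$, start from $\nu_2$ and put $B=A^c$. By Lemma 4.1, whp AM for $\nu_2$ has $|X_k-x_2|^2\le6\sigma_2^2d$ up to time $d^{1.1}$. Its proposed increments up to that time are whp shorter than $\sigma_2\sqrt d$, and the constant $K$ constructed in Appendix B is at least $(\sqrt6+1)^2$. Lemma 4.2 covers the later times. Thus whp all its states and proposals up to time $d^{43}$ lie in the ball (12). Section 2.3 transfers this to $X$, and Lemma 4.3 again gives $d^{-1}\log H_B\to J$.

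In either case $\pi(B)\to1/2$, whereas $\pi_n(B)\le\Pr(H_B\le n)\to0$ for $n=\lfloor e^{(J-\eta)d}\rfloor$ and any $\eta\in(0,J)$. □

For fixed $\ell$, $\rho$ and $\sigma_2$, every pair $(\mu,\sigma_1)$ not covered by Theorem 5.2 satisfies
$$\sigma_1<e^{K_*}\sigma_2,\qquad \mu^2<K_*\sigma_2^2/2 .$$
So the conjecture of Schmidler and Woodard holds for AM outside a bounded set.

## 6. An Example of Slow Mixing from Equilibrium

**THEOREM 6.1.** *Let the target be (3), with $\Gamma_1>0$ and $\Gamma_2\ge K_*$. There is $c>0$ such that, from any warm start and for any sequence $n_d$ with $n_d/d\to\infty$,*
$$\Pr\big(X_n\in A\text{ for all }n_d\le n\le e^{cd}\big)\to1 .$$

PROOF. We may assume $n_d\le d^{1.1}$. Let $k_0$ be the first time $k\ge n_d/2$ at which $|X_k-x_2|^2\le\sigma_2^2d$. By Theorem 4.1, whp $k_0\le n_d$, and the average of $|X_j-x_2|^2$ over $j\le k_0$ is at most $\sigma_2^2d$.

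From this stopping time, run AM for $\nu_2$ with the same history. By Lemma 4.2 and (12), whp its states and proposals remain in $\{g\ge1\}$ for $e^{cd}$ steps. By Section 2.3, it separates from $X$ with probability at most $e^{-d}$ at each such step. Take $c<1$. □

**COROLLARY 6.1.** *For any $\ell,\rho,s_0>0$, there are targets with radially decreasing densities, within total variation distance $e^{-d}$ of a spherical normal distribution, for which both of the following hold.*

(a) *Random-walk Metropolis with increments $N(0,(s_0/d)I)$ has warm-start mixing time $\tau_\epsilon=O(d)$.*

(b) *AM started from $X_0\sim\pi$ satisfies $\|\pi_n-\pi\|_{\rm TV}\to1$, uniformly over $d\log d\le n\le e^{cd}$.*

PROOF. Take $\mu=0$, $\lambda=1$, $\sigma_2=1$ and $\sigma_1=e^{K_*+1}$. Then $\Gamma_1=\Gamma_2=K_*$. On $A$ we have $\nu_1\le e^{-d}\nu_2$, so $\pi(A)\le2e^{-d}$. Apply Proposition 3.1(b) and Theorem 6.1. □

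The chain in (a) is the one that AM uses in its initial period. If adaptation were never switched on, the process in (b) would have law exactly $\pi$ at every time.

## 7. Conclusions

On equally weighted mixtures, the exponential hitting time bound for AM extends to the whole region $\Gamma_1<0$, with exact exponent $J$, and fails throughout $\Gamma_1>0$. Which case occurs is decided by comparing the two densities at a single point, the center of the wide component. A warm-started Markov chain almost never approaches that point in polynomial time. The same drift that allows AM to find a narrow component quickly can also trap it in a component of negligible probability.

Several cases remain open. We have not determined the hitting time at $\Gamma_1=0$, or proved an upper bound on $\tau_\epsilon$. We have not treated inter-chain adaptation, or regularization that vanishes with $d$. Slow mixing also remains unproved on the bounded set omitted from Theorem 5.2. The obstacle there is that Lemma 4.2 controls the radius only up to a large constant factor.

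## APPENDIX A: PROOF OF LEMMA 4.1

Put $N=\lfloor d^{1.1}\rfloor$, $D=d^{0.9}$, $t=\lceil\log^2d\rceil$ and $R_k=|X_k|^2$. Up to time $n_0$, the law of $X_k$ is at most twice the target. Hence whp all of the following hold:

- $R_k\le K_0d$ for $k\le n_0$;
- $|\zeta_k|^2\le2d$ for $k\le N$;
- every uniform variable used up to time $N$ exceeds $e^{-t}$.

We work on this event.

*The bound on $y_k$.* Write $y=y_k$ and $w=S_k^{-1}(X_k-m_k)$, so that $w^TS_kw=y$. Then $y^2\le w^TQ_kw\le ky$, and so $y\le k$.

For $k/2\le j<k$ we have $\Sigma_j\le(C/d)S_k$. This gives $|w\cdot(X_{j+1}-X_j)|\le C_1\sqrt y$ for a constant $C_1\ge1$. Consequently
$$w\cdot(X_j-m_k)\ge y/2\qquad\text{whenever }0\le k-j\le\frac{\sqrt y}{2C_1}.$$
All these indices satisfy $j\ge k/2$, and there are at least $\sqrt y/(2C_1)$ of them. Thus $ky\ge w^TQ_kw\ge y^{5/2}/(8C_1)$, which gives $y_k\le(8C_1k)^{2/3}$.

*The bound on $R_k$.* Define
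$$\bar R_k=\frac1{k+1}\sum_{j\le k}R_j,\qquad M_k=\max(K_0d,\bar R_0,\dots,\bar R_k),\qquad G_k=R_k-M_k .$$
Since $\bar R_k-\bar R_{k-1}=(R_k-\bar R_k)/k$, we have
$$0\le M_k-M_{k-1}\le G_k^+/k.\tag{13}$$
The assumptions on $U$ and the bound on the uniform variables give
$$R_{k+1}\ge K_0d\quad\Longrightarrow\quad R_{k+1}\le R_k+2t+2.\tag{14}$$

Call a time $k\in[n_0,N]$ *steep* if $G_k\ge D$, $M_k\le2K_0d$ and $y_k\le(8C_1k)^{2/3}$. This is determined by the past. At a steep time, $\operatorname{tr}\Sigma_k\le C$ and
$$X_k\cdot(X_k-m_k)\ge\tfrac12(R_k-|m_k|^2)\ge D/2 .$$
By Cauchy–Schwarz,
$$X_k^T\Sigma_kX_k\ge\frac{\ell^2D^2}{4dy_k}\ge cd^{1/15}.$$
With conditional probability at least $1/10$, the normal variable $X_k\cdot\xi_k$ is at least one standard deviation below zero and $|\xi_k|^2\le20\operatorname{tr}\Sigma_k$. Such a proposal lowers the squared norm by at least $cd^{1/30}$. It is accepted, because
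$$U(X_k+\xi_k)\le\tfrac12|X_k+\xi_k|^2\le\tfrac12R_k-1\le U(X_k).$$
Since $N(9/10)^t\to0$, whp every run of $t$ consecutive steep times contains such a drop.

Suppose now that $k\le N$ is the first time with $G_k>2D$. By (13), for all $j<k$,
$$M_j\le K_0d+2D(1+\log N)\le2K_0d .$$
Applying (14) backward from $k$ shows that $G_j\ge D$ at each of the $t$ preceding times. These times exceed $n_0$, since $G_j\le0$ for $j\le n_0$. They are therefore steep, and
$$R_k\le R_{k-t}+t(2t+2)-cd^{1/30}<R_{k-t}.$$
Then $G_{k-t}>G_k>2D$, a contradiction. Hence $G_k\le2D$ for all $k\le N$, and (13) gives $R_k\le3K_0d$. □

## APPENDIX B: PROOF OF LEMMA 4.2

Put $s=\ell^2\rho$ and $\kappa=2+\ell^{-2}$. Choose $\eta\in(0,1)$, then $b$, then $K$, so that
$$\frac\eta s+\frac{\eta^2}{8\ell^2}\le\frac1{24\ell^2},\qquad b=\frac{3\ell^2\kappa}\eta,$$
$$\eta K\ge\max\{K_0,\ \kappa(1+e^b),\ 81b^2/s\},\qquad\ell^2K\ge s+4 .$$
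Let $v=2\ell^2K+s$ and $\beta=v+4$, so that $2\ell^2K\le\beta\le3\ell^2K$. Define
$$r_k=\frac{|X_k|^2}d,\qquad q_k=\frac{X_k^T\Sigma_k^{-1}X_k}{d^2}\le\frac{r_k}s,\qquad F_k=q_k+\frac{\min(r_k,2K)^2}{4\beta}.$$
With $F_*=K/(24\ell^2)$, our choices give
$$r_k\le\eta K\ \Longrightarrow\ F_k\le F_*,\qquad r_k>K\ \Longrightarrow\ F_k\ge2F_*.\tag{15}$$

Take $C_0\ge1$, so that $k_0\ge n_0$. Let $T$ be the first $k\ge k_0$ with $r_k>K$. Fix $k_0\le k<T$, write $x=X_k$, and drop the subscript $k$. By (1), $\operatorname{tr}\Sigma\le v$.

Here $\Delta=x\cdot\xi+|\xi|^2/2$. By symmetry and Jensen's inequality, the acceptance probability satisfies
$$\alpha\ge E[e^{-|\xi|^2/2};\,x\cdot\xi\le0]\ge\tfrac12e^{-v/2}.\tag{16}$$

Put $\Delta'=\max(\Delta,-3b)$. Since $\Sigma_{k+1}^{-1}\le(1+1/k)\Sigma^{-1}$, we have $d(F_{k+1}-F_k)\le Z$, where
$$Z=\Big(1+\frac1k\Big)\frac{\chi\,(2x^T\Sigma^{-1}\xi+|\zeta|^2)}d+\frac{dq}k+\frac\chi\beta\Big(r\Delta'+\frac{\min(\Delta'^2,K^2d^2)}d\Big).$$
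The variable $x^T\Sigma^{-1}\xi/d$ is $N(0,q)$. Also $\chi\Delta'\ge-3b$, and $\Pr(\chi\Delta'>u)\le e^{-u}$ for $u>0$. Finally, $\min(\Delta'^2,K^2d^2)/d\le K|\Delta'|$. Hence $Ee^{c|Z|}\le C$ uniformly.

Define
$$I_+=E[\Delta e^{-\Delta};\Delta>0],\qquad I_-=E\min(\Delta^-,3b).$$
We have $x\cdot V=h|x|^2+O(\sqrt d)$ and $E[\chi|\zeta|^2]/d=\alpha+o(1)$. So (2) gives
$$EZ=-2hr+\alpha+\frac r\beta(I_+-I_-)+O(d/k)+o(1).$$
Splitting at $\Delta=\beta$ and using (16), we get $I_+\le\beta h+\beta e^{-\beta}\le\beta h+\alpha$. Since $r/\beta\le\ell^{-2}$,
$$EZ\le-hr-\frac r\beta I_-+(\kappa-1)\alpha+O(d/k)+o(1).\tag{17}$$

Suppose that $r\ge\eta K$. We claim that
$$\Pr(\Delta\le0)\le e^bh+I_-/b+o(1).\tag{18}$$
Because $\Sigma\ge(s/d)I$, we can write $\xi=\xi'+\sqrt{s/d}\,\gamma\,x/|x|$, with $\gamma\sim N(0,1)$ independent of $\xi'$. Then $\Delta$ differs by $O(d^{-1/2})$ in $L^2$ from
$$\Delta^\circ=x\cdot\xi'+|\xi'|^2/2+\sqrt{sr}\,\gamma .$$
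This variable has bounded density. The three functions of $\Delta$ whose expectations appear in (18) are bounded, and are Lipschitz on each side of zero. It therefore suffices to prove (18) for $\Delta^\circ$ conditional on $\xi'$. That is a normal variable with standard deviation at least $9b$.

If its mean is nonnegative, the interval $[-b,0]$ is no more likely than $[0,b]$, which has probability at most $e^bh$. The interval $(-\infty,-b)$ has probability at most $I_-/b$. If its mean is negative, it is below $-3b$ with probability at least $1/3$, and so $I_-/b\ge1$. This proves (18).

Now $\alpha=\Pr(\Delta\le0)+h$. By (18) and the choice of constants,
$$\kappa\alpha\le hr+\frac r\beta I_-+o(1).$$
For $C_0$ large, (16) and (17) then give $EZ\le-\frac14e^{-v/2}$.

We finish with a standard exponential drift argument (Hajek, 1982). There is $\theta>0$ such that $Ee^{\theta Z}\le1$ when $\eta K\le r\le K$, and $Ee^{\theta Z}\le2$ when $r<\eta K$. By (15), the process
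$$Y_k=\exp\{\theta d(F_{k\wedge T}-F_*)\}$$
satisfies $Y_{k_0}\le1$ and $E_kY_{k+1}\le Y_k+1$. Hence
$$\Pr(T\le k_0+n)\le(n+1)e^{-\theta F_*d}.$$
Before $T$, each proposed increment has $|\xi|^2\le d$ except with probability $e^{-cd}$, because $\operatorname{tr}\Sigma\le v$. The lemma follows with $(\sqrt K+1)^2$ in place of $K$. □

## APPENDIX C: PROOF OF LEMMA 4.3

Let $i=1$ if $B=A$, and $i=2$ if $B=A^c$. Standardize so that $\nu_i$ becomes $\nu=N(0,I)$. Define
$$\nu'\propto\nu\cdot\{1+\min(1,e^{\pm dg})\},$$
with the plus sign when $i=1$. Then $\nu/2\le\nu'\le2\nu$. With suitable normalizations, $\nu'$ equals $\pi$ outside $B$ and is at most $\pi$ on $B$.

Let $X'$ be AM for $\nu'$, with the same start and random variables as $X$. Before time $H_B$ the two processes agree, and if $X'$ accepts a proposal in $B$ then so does $X$. Thus $X$ enters $B$ no later than $X'$, and can do so only at a step at which $X'$ proposes a point of $B$. Below, $\Sigma_k$ and $\xi_k$ refer to $X'$.

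Put $L=d^4$. Call a quantity *negligible* if it is $O(e^{-Md})$ for every fixed $M$.

**PROPOSITION C.1.** *Fix $s,v>0$. Let $P$ be the Metropolis kernel for $\nu'$ with increments $N(0,\Sigma)$, where $\Sigma\ge(s/d)I$ and $\operatorname{tr}\Sigma\le v$. If $|x|\le d$, then $\|P^L(x,\cdot)-\nu'\|_{\rm TV}\le e^{-d^2}$.*

PROOF. We use two results of Andrieu et al. (2024; Section 1.1, Lemma 5 and Corollary 16 of the arXiv version).

1. A Metropolis kernel $P$ with symmetric proposal $Q$, and acceptance probability at least $\alpha_0$ from every point, satisfies
$$\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le\|Q(x,\cdot)-Q(y,\cdot)\|_{\rm TV}+1-\alpha_0 .$$
2. If a kernel is reversible for $N(0,I)$, and the distance on the left is at most $1-\varepsilon$ whenever $|x-y|\le\delta\le1$, then its right spectral gap is at least $c\varepsilon^2\delta^2$.

For the target $\nu$, (16) allows $\alpha_0=\frac12e^{-v/2}$, $\varepsilon=\alpha_0/2$ and $\delta=\alpha_0\sqrt{s/d}$. The gap is thus at least $c/d$. Replacing $\nu$ by $\nu'$ reduces the acceptance probability by a factor of at most four. Comparing Dirichlet forms and variances shows the same for the gap.

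The kernel $P$ has no negative spectrum, because the normal proposal density and $\min\{\nu'(x),\nu'(y)\}$ are both positive semidefinite kernels (compare Baxendale, 2005).

A move is accepted within $L/2$ steps except with probability $e^{-cL}$. The first accepted point has density at most $(Cd)^{d/2}/\nu'(x)\le e^{d^2}$ relative to $\nu'$. The remaining steps contract its $L^2$ distance from $\nu'$ by a factor $e^{-cd^3}$. □

*Freezing the covariance.* We compare $X'$ with a nonadaptive chain, in the manner of Roberts and Rosenthal (2007), but using likelihood ratios so as to retain exponentially small probabilities.

Fix $K'$, and let $T_1$ be the first time that $|X'_k|^2>K'd$. Condition on the past at a time $a$ with $d^{40}\le a<T_1$, and consider the next $d^7$ steps. Let $\widetilde\Pr$ denote the law obtained by keeping the covariance equal to $\Sigma_a$.

As long as every increment satisfies $\xi_k^T\Sigma_a^{-1}\xi_k\le d^2$, the states have norm at most $Cd^8$. Hence $\|S_k-S_a\|\le Cd^{23}/a$, and
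$$(1-Cd^{-17})\Sigma_a\le\Sigma_k\le(1+Cd^{-17})\Sigma_a .$$
Under either law, a violation of the increment condition therefore has negligible probability. If there is no violation, the log likelihood ratio of the whole sequence of increments is $O(d^7\cdot d^2\cdot d^{-17})=o(1)$. So for every event $\mathcal E$ concerning these steps, up to negligible additive errors,
$$\tfrac12\widetilde\Pr(\mathcal E)\le\Pr(\mathcal E\mid\text{past at }a)\le2\widetilde\Pr(\mathcal E).\tag{19}$$

*Bounds on the state and the covariance.* Put $n_*=e^{(J+1)d}$. By hypothesis, $T_1>d^{43}$ whp if $K'$ is large. For $k>d^{43}$, apply (19) and Proposition C.1 with $a=k-L$. Up to a negligible error, this gives
$$\Pr(T_1=k)\le4\,\nu(|x|^2>K'd).$$
For $K'$ large it follows that $T_1>n_*$ whp.

Under $\widetilde\Pr$, Proposition C.1 shows that the points $X'_{a+jL}$, $1\le j\le d^2$, are negligibly far in total variation from an independent sample from $\nu'$. The density of such a sample is at most $2^{d^2}$ times that of a $d^2\times d$ standard normal matrix. The operator norm of that matrix exceeds $4d$ with probability at most $e^{-2d^2}$.

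By (19) and a union bound, whp
$$\sum_{j=1}^{d^2}X'_{a+jL}(X'_{a+jL})^T\le16d^2I\qquad\text{for every }a\text{ with }d^{40}\le a\le n_* .$$
Every interval of $d^6$ consecutive times beginning after $d^{40}+L$ is a union of $L$ such progressions. The earlier states contribute at most $Cd^{41}I$ to $Q_k$. Therefore, whp,
$$\|\Sigma_k\|\le C/d\qquad(d^{42}\le k\le n_*).\tag{20}$$
Let $T$ be the minimum of $T_1$ and the first time $k\ge d^{42}$ at which the bound (20) fails. Then $T>n_*$ whp.

*The lower bound.* Fix $0<\eta<\min(J,1)$. Let $k\ge d^{43}$ and $a=k-L$. On $\{a<T\}$, (19) and Proposition C.1 bound the conditional probability that $X'_k+\xi_k\in B$ by $4N(0,I+\Sigma_a)(B)$, plus a negligible term.

By (20), the density of $N(0,I+\Sigma_a)$ is at most $e^{C\sqrt d}\nu$ on $\{|x|^2\le d^{3/2}\}$, and its remaining mass is negligible. By (4), the probability of proposing a point of $B$ at time $k$ is therefore at most $e^{-Jd+o(d)}$. Since $H_B>d^{43}$ whp, a union bound gives
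$$\Pr(H_B\le e^{(J-\eta)d})\to0 .$$

*The upper bound.* At each time $a=d^{42}+jL<T$, (19) and Proposition C.1 show that $X'_{a+L}\in B$ has conditional probability at least $\nu(B)/5$. For $n=\lfloor e^{(J+\eta)d}\rfloor$, (4) now gives
$$\Pr(H_B>n)\le\Pr(T\le n)+\big(1-\nu(B)/5\big)^{\lfloor(n-d^{42})/L\rfloor}\to0 .\qquad\square$$

## REFERENCES

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024), "Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles," *Annals of Applied Probability*, 34; arXiv:2211.08959.

Baxendale, P. H. (2005), "Renewal theory and computable convergence rates for geometrically ergodic Markov chains," *Annals of Applied Probability*, 15, 700–738.

Brown, A., and Rosenthal, J. S. (2024), "Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo," arXiv:2411.17084.

Chernoff, H. (1952), "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Annals of Mathematical Statistics*, 23, 493–507.

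Ebbers, M., and Löwe, M. (2020), "Equi-energy sampling does not converge rapidly on the mean-field Potts model with three colors close to the critical temperature," *Journal of Physics A*, 53; arXiv:1904.00394.

Ge, R., Lee, H., and Risteski, A. (2018), "Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition," arXiv:1812.00793.

Haario, H., Saksman, E., and Tamminen, J. (2001), "An adaptive Metropolis algorithm," *Bernoulli*, 7, 223–242.

Hajek, B. (1982), "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, 14, 502–525.

Hansen, N., and Ostermeier, A. (2001), "Completely derandomized self-adaptation in evolution strategies," *Evolutionary Computation*, 9, 159–195.

Roberts, G. O., and Rosenthal, J. S. (2007), "Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms," *Journal of Applied Probability*, 44, 458–475.

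Saksman, E., and Vihola, M. (2010), "On the ergodicity of the adaptive Metropolis algorithm on unbounded domains," *Annals of Applied Probability*, 20, 2178–2203.

Schmidler, S. C., and Woodard, D. B., "Lower bounds on the convergence rates of adaptive MCMC methods," manuscript, Duke University and Cornell University.

Vihola, M. (2011), "Can the adaptive Metropolis algorithm collapse without the covariance lower bound?," *Electronic Journal of Probability*, 16, 45–75.

Woodard, D. B., Schmidler, S. C., and Huber, M. (2009), "Sufficient conditions for torpid mixing of parallel and simulated tempering," *Electronic Journal of Probability*, 14, 780–804.
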